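# On the Price of Noise in Evolutionary Computation for Stochastic Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

If an evolutionary algorithm maximizes an integer-valued objective in $T$ steps, resampling lets it do the same under noise of variance $\sigma^2$ with $O(\sigma^2T\ln T)$ samples. This paper determines when the logarithm is needed. For the elitist (1+1) algorithm, the optimal worst-case number of samples is $\Theta(\sigma^2T\ln T)$ with one-bit mutation, $\Theta(\sigma^2T\ln\ln T)$ with standard bit mutation, and $\Theta(\sigma^2T)$ with geometric or heavy-tailed "fast" mutation. For regular light tails, the overhead is $\ln T$ divided by the length of the longest mutation typically seen in $T$ steps. The upper bounds need no structure in the objective and give probability one convergence to an optimal solution and the optimal value. The lower bounds hold for all sampling algorithms.

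**Keywords:** Evolutionary computation, stochastic combinatorial optimization, explicit averaging, sample complexity, Bernoulli factory

## I. INTRODUCTION

Let $\Psi$ be the stochastic combinatorial optimization (SCO) problem $\max_{x\in A}\mu_x$, where $A$ is finite and $\mu_x=E_w[r(x,w)]$. The law of $w$ is unknown. A *sample* of $x$ is the value $r(x,w)$ at a fresh, unobserved draw of $w$. We assume that the means lie on a known grid, scaled to be the integers, and that every $r(x,w)$ has variance at most a known $\sigma^2\ge1$. The noise is otherwise arbitrary and may depend on $x$. Suppose that evolutionary computation (EC) would solve $\Psi$ in $T$ steps if it could see the means. We ask how many samples are needed when it cannot.

Motivated by a gap noted by Bianchi *et al.* [6], Chang [8] combined Rudolph's EC model [16] with averaging rules for sleeping experts and bandits, with the aim of carrying the noiseless convergence theory over to SCO. His statements are asymptotic and do not bound the number of samples. Convergence of related sampling methods is proved in [13] and [18]. Runtime bounds under noise mostly concern particular benchmark functions (see, e.g., [2], [12]).

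The closest general result is due to Akimoto *et al.* [1], who also work with discrete objective values. They resample until all $T$ evaluations are likely to be correct, which costs $O(\sigma^2T\ln T)$ samples under Gaussian noise. Medians of averages give the same bound for finite variance (cf. [10]). The recent conversion of local search to bandit feedback in [5] likewise uses a logarithmic number of samples per evaluation. The logarithm can be avoided when selecting the best member of a fixed list [3], [11]. In EC, however, each decision changes the candidates that come next. To our knowledge, no general bound below $\sigma^2T\ln T$ was known for the (1+1) algorithm with any of the usual mutations.

This paper shows that the answer is governed by the tail of the mutation operator.

| Mutation | Optimal worst-case number of samples |
|---|---|
| one bit flip | $\Theta(\sigma^2T\ln T)$ |
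| $d$ flips with probability $\propto\exp(-d^{\theta})$, $\theta>1$ | $\Theta(\sigma^2T(\ln T)^{1-1/\theta})$ |
| standard bit mutation | $\Theta(\sigma^2T\ln\ln T)$ |
| geometric number of flips, or fast mutation [9] | $\Theta(\sigma^2T)$ |

By the last row, every runtime bound for the fast (1+1) algorithm on an integer-valued function carries over to SCO at a factor $O(\sigma^2)$, the cost of one evaluation at constant confidence. When $T$ is exponential in the string length $n$, the additional factor $n$ paid by resampling falls to $\ln n$ for standard bit mutation and disappears for fast mutation. We also give a tight bound for steady-state populations with recombination.

The main idea is to leave some errors uncorrected. A wrongly accepted offspring matters only if it has a descendant that is kept for good. We arrange that such a descendant is at least as good as the last solution kept for good, so the net effect of the error is one long mutation. If the operator can make that jump by itself, we cancel the error by suppressing the right fraction of direct jumps. The noisy run then contains an *exact* run of the noiseless algorithm.

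We use three known tools: Wald's sequential test [17], backtracking under noisy tests [11], and Bernoulli factories [14], [15]. Letting noise supply randomness that an algorithm wants anyway was proposed for stochastic tournaments in [7] and for simulated annealing in [4]. Those methods use randomness in *selection*. Elitist selection has none, and we use the randomness of *mutation* instead. Our lower bound embeds a noisy counting problem, of the kind studied in [11], into a fitness landscape.

## II. ELITIST-BASED EVOLUTIONARY COMPUTATION UNDER NOISE

Until Section II-D the population is a single solution, and mutation is a Markov kernel $Q$ on $A$. The *noiseless algorithm* starts at a given $x_0$. At each step it draws $y$ from $Q(x,\cdot)$ and replaces its current solution $x$ by $y$ if $\mu_y\ge\mu_x$.

For $T\ge2$, call $\Psi$ *$T$-easy* if this algorithm holds an optimal solution after $T$ steps with probability at least $1/2$. An expected optimization time of at most $T/2$ is sufficient. A sampling algorithm knows $A$, $Q$, $x_0$ and $\sigma$, and is charged only for samples.

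We impose one of the following assumptions.

**B1** (light tail). $Q=\sum_{d\ge0}q(d)M^d$ for a kernel $M$ of elementary moves and a distribution $q$ with $q(1)>0$. Either $q$ has bounded support, or $q(d)=e^{-\phi(d)}$ with $\phi$ finite and convex and $\phi(2d)=O(\phi(d))$.

**B2** (heavy tail). $Q^2(x,z)\le\Lambda Q(x,z)$ for all $x,z$, for a constant $\Lambda\ge1$.

Under B1 define
$$L(T)=\min\Big\{L\ge2:\sum_{d\ge L}q(d)\le\frac1{4T}\Big\},\qquad \psi(T)=\frac{\ln T}{L(T)}.$$
Under B2 put $\psi(T)=1$. Constants may depend on $q$ under B1 and on $\Lambda$ under B2, but never on $A$, $\Psi$, $T$ or $\sigma$.

Under B1 there are $d_0$ and $\rho_0<1$ such that
$$q(d+1)\le\rho_0\,q(d)\quad\text{for } d\ge d_0. \tag{1}$$
Hence $q$ has finite mean, $L(2T)\le L(T)+O(1)$, and $L(T)=O(\ln T)$.

On $\{0,1\}^n$, let $M$ flip one uniformly chosen bit. One-bit mutation has $L(T)=2$, and geometric $q$ has $L(T)=\Theta(\ln T)$. Standard bit mutation flips each bit independently with probability $1/n$. For $n\ge3$ it is exactly the case of Poisson $q$ with mean $-\frac n2\ln(1-\frac2n)\in[1,2]$, so $L(T)=\Theta(\ln T/\ln\ln T)$. All constants below are uniform over these Poisson laws.

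Let $B_r$ flip each bit independently with probability $r$. For even $n$, fast mutation [9] is $Q=\sum_{i=1}^{n/2}\pi_iB_{i/n}$, where $\pi_i\propto i^{-\beta}$ and $\beta>1$.

***Lemma 2.1:*** Fast mutation satisfies B2 with $\Lambda$ depending only on $\beta$.

*Proof:* For $i\ge j$ we have $B_{i/n}B_{j/n}=B_r$, where
$$nr=i+j-2ij/n\in[\,i,\ \min(2i,n/2)\,].$$
Each entry $r^d(1-r)^{n-d}$ of $B_r$ is monotone in $r$ between consecutive multiples of $1/n$. Thus $B_r\le B_{\lfloor nr\rfloor/n}+B_{\lceil nr\rceil/n}$ entrywise. It suffices to show that, for each integer $1\le m\le n/2$, the pairs $i\ge j$ with $|nr-m|<1$ have total weight $\sum\pi_i\pi_j=O(m^{-\beta})$.

Such pairs have $i\ge m/2$, so $\pi_i=O(m^{-\beta})$. For fixed $j<n/2$ there are at most $1+2n/(n-2j)$ values of $i$, and for $j=n/2$ there is at most one. Finally,
$$\sum_{j<n/2}\pi_j\frac{n}{n-2j}\le2+O(n^{1-\beta}\ln n)=O(1).\qquad\blacksquare$$

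### A. Exact emulation

A *reading* of $y$ is the average of $\lceil64\sigma^2\rceil$ fresh samples, rounded to the nearest integer. By Chebyshev's inequality it equals $\mu_y$ with probability at least $15/16$. Its error probability depends on $y$ and could bias the search, so we first remove this dependence.

We use the following case of Huber's theorem [14]. From independent flips of a coin with unknown heads probability $\xi\le1/8$, one can generate a flip with heads probability exactly $4\xi$, using an expected number of flips bounded by an absolute constant.

***Lemma 2.2:*** Each of the following can be generated with $O(\sigma^2)$ samples in expectation.

(a) For $y\in A$ and $J\subseteq\mathbb Z$, a *verdict* $V\in\{-1,1\}$ on the statement $\mu_y\in J$. It satisfies $\Pr\{V=1\}=3/4$ if the statement is true and $\Pr\{V=1\}=1/4$ if it is false.

(b) For $y\in A$, a *claim* $v\in\mathbb Z\cup\{-\infty\}$ with $\Pr\{v=\mu_y\}=1/2$.

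*Proof:* Let $\varepsilon\le1/16$ be the probability that a reading answers the question "$\mu_y\in J$?" wrongly. Two readings give different answers with probability $\xi=2\varepsilon(1-\varepsilon)\le1/8$. Consider
$$F_1(\xi)=\frac1{\sqrt{1-2\xi}}=\frac1{1-2\varepsilon},\qquad F_2(\xi)=\frac2{1+\sqrt{1-2\xi}}=\frac1{1-\varepsilon}.$$
Each is a power series $\sum_kc_k\xi^k$ with $c_k\ge0$, radius of convergence $1/2$, and $\sum_kc_k4^{-k}\le2$.

Choose $k$ with probability $c_k4^{-k}/2$, and return tails with the remaining probability. If $k$ is chosen, return heads when $k$ independent $4\xi$-coins all show heads. This produces a coin with heads probability $F_i(\xi)/2$ from $O(1)$ readings in expectation.

For (a), flip the $F_1/2$-coin. On heads return the answer $\pm1$ of a fresh reading, and on tails return a uniform sign. The mean is $1/2$ for a true statement and $-1/2$ for a false one.

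For (b), take a reading $v$ and flip the $F_2/2$-coin for $J=\{v\}$. Return $v$ on heads and $-\infty$ on tails. The value $\mu_y$ is returned with probability $(1-\varepsilon)/(2(1-\varepsilon))=1/2$. ■

A *call* is the generation of one verdict or claim from fresh samples. Let $\kappa_y$ denote the law of a claim for $y$.

A *node* is a pair $b=(y,v)\in A\times\mathbb Z$, and it is *true* if $v=\mu_y$. A *walk* for $b$ starts at $1$, moves by independent verdicts on $\mu_y=v$, and is absorbed at $0$. Every occurrence of a node receives a new walk. The occurrence is *immortal* if its walk, continued indefinitely, would never be absorbed, and *mortal* otherwise. The algorithm cannot observe this property.

By gambler's ruin, $b$ is mortal with probability $m(b)=1/3$ if it is true and $m(b)=1$ if it is false. More precisely, an absorbed path has one more step down than up. Its probability is therefore $m(b)$ times its probability for a false node.

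Let $\nu_h(j)$ be the probability that the walk of a false node reaches height $h$ and is still unabsorbed $j$ steps after first doing so. A step $V$ of this walk has $E[3^V]=1$ and $E[2^V]=7/8$. Therefore
$$\nu_h(j)\le3^{1-h}\cdot2^{h-1}(7/8)^j=(2/3)^{h-1}(7/8)^j. \tag{2}$$

In this subsection $A$ may be countable, and we assume only the following.

**B3.** There are integers $h(x,y)\ge1$ and numbers $\Lambda,H\ge1$ such that, with $\gamma(x,y)=(2/3)^{h(x,y)-1}$, for all $x$ and $z$,
$$\sum_yQ(x,y)\gamma(x,y)Q(y,z)\le\Lambda Q(x,z),\qquad \sum_yQ(x,y)h(x,y)\le H.$$

Chang [8] distinguishes mutations that connect any two solutions by a path (his A2) from those that connect them in one step (his A2'). For irreducible $Q$, B3 forces all entries to be positive, so it is a quantitative form of A2'.

Put $s=1/(128\Lambda)$. For nodes $a=(x,u)$ and $b=(y,v)$ define
$$p(b)=\sum_zQ(y,z)I\{\mu_z\ge v\},\qquad g(a,b)=m(b)\sum_{j\ge0}\nu_{h(x,y)}(j)\Big(1-\frac{s\,p(b)}3\Big)^j,$$
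where $I\{\cdot\}$ is the indicator.

The unknown number $g(a,b)$ has a bounded unbiased estimator. Draw $j\ge0$ with probability $\frac1{16}(\frac{15}{16})^j$, and draw $z_1,\dots,z_j$ independently from $Q(y,\cdot)$. Let $V_0$ be a verdict on $\mu_y=v$, and let $V_i$ be a verdict on $\mu_{z_i}\ge v$. Set
$$\hat g(a,b)=\tfrac23(1-V_0)\cdot16\big(\tfrac{16}{15}\big)^j\,\nu_{h(x,y)}(j)\prod_{i=1}^j\Big(1-\frac s3\big(V_i+\tfrac12\big)\Big).$$
Here $E[\frac23(1-V_0)]=m(b)$ and $E[V_i+\frac12]=p(b)$. Using (2) and $\frac{16}{15}\cdot\frac78(1+\frac s6)<1$, we obtain
$$E[\hat g(a,b)]=g(a,b),\qquad 0\le\hat g(a,b)\le22\,\gamma(x,y). \tag{3}$$

The algorithm is given in Figure 1. An offspring is allowed to reproduce after a short test, and it is abandoned if its walk is later absorbed. A mortal node may produce an immortal descendant before that happens. The procedure Gate subtracts the probability of these indirect moves from the probability of the direct move.

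---

**The compensated elitist-based EC for SCO**

**Main.** Run Attempt$((x_0,\mu_{x_0}))$ repeatedly. This root node counts as opened and immortal.

**Attempt$(a)$**, where $a=(x,u)$:

1. Draw $y$ from $Q(x,\cdot)$ and a claim $v$ for $y$. If $v<u$, return. Otherwise put $b=(y,v)$.
2. Compute $G=$ Gate$(a,b)$. With probability $1-G$, return.
3. Advance a new walk for $b$ until it is at $0$ or $h(x,y)$. If it is at $0$, return. Otherwise $b$ is *opened*.
4. While the walk is unabsorbed, run Attempt$(b)$ and then advance the walk one step. Return when it is absorbed.

**Gate$(a,c)$**, where $a=(x,u)$, $c=(z,u')$ and $Q(x,z)>0$:

1. Choose $y$ with probability $Q(x,y)\gamma(x,y)Q(y,z)/(2\Lambda Q(x,z))$. With the remaining probability, return $s$.
2. Draw a claim $v$ for $y$. Unless $u\le v\le u'$, return $s$. Otherwise put $b=(y,v)$.
3. Return $s\big(1-2\Lambda\cdot\text{Gate}(a,b)\cdot\hat g(a,b)/\gamma(x,y)\big)$, generating the two random factors independently.

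Fig. 1. The compensated elitist-based EC algorithm

---

A *trial* is an attempt from an immortal node, followed until it returns or until an immortal node is opened inside it, at any depth. The loop of an immortal node never ends. Consequently the run is a sequence of trials, each made from the most recently opened immortal node. Let $X_t$ be the solution in that node after $t$ trials.

***Theorem 2.1:*** Assume B3, and let $P$ be the transition kernel of the noiseless algorithm. Then $\{X_t\}$ is a Markov chain started at $x_0$ with kernel
$$(1-s/3)\,\mathrm{Id}+(s/3)P.$$
The first $t$ trials use at most $CHt$ calls in expectation, where $C$ is an absolute constant.

*Proof:* By B3, Gate recurses with probability at most $1/2$. It therefore terminates almost surely and uses $O(1)$ calls in expectation. By (3), the inequality $44\Lambda s\le1$, and induction on the recursion depth, its output lies in $[0,s]$. Its mean $\alpha(a,c)$ satisfies
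$$\alpha(a,c)=s-s\sum_y\frac{Q(x,y)Q(y,z)}{Q(x,z)}\sum_{u\le v\le u'}\kappa_y(v)\,\alpha(a,b)\,g(a,b),\qquad b=(y,v). \tag{4}$$
An attempt from $a$ reaches step 3 with the node $b$ with probability
$$R(a,b)=Q(x,y)\kappa_y(v)I\{v\ge u\}\alpha(a,b),$$
and $\sum_bR(a,b)\le s$.

First we bound the cost. Follow an attempt from any node until it returns or an immortal node is opened. Steps 1–3 use $O(H)$ calls in expectation, since either type of walk reaches $0$ or $h$ in at most $2h$ expected steps. The attempt is followed into step 4 only if $b$ is mortal. By (2), the expected number of subattempts made directly in that step is at most $s\sum_j(7/8)^j\le1/16$.

Let $C_k$ be the supremum, over starting nodes, of the expected number of calls made by attempts nested at most $k$ deep. Subattempts use fresh randomness, so
$$C_k\le O(H)+(C_{k-1}+1)/16.$$
Thus $\sup_kC_k=O(H)$. At most one further verdict separates consecutive trials, so the cost bound follows. In particular, almost surely an attempt returns or opens an immortal node after finitely many calls.

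Next we identify the law. Let $W(a,z)$ be the probability that an attempt from $a$ opens an immortal node and that the first such node has solution $z$. That node is almost surely $c=(z,\mu_z)$. Write $|W(b)|=\sum_zW(b,z)$.

The attempts from a mortal node $b$ are independent of each other and of its walk. The $(j+1)$st is reached before any immortal node is opened exactly when the walk survives $j$ further steps and the first $j$ attempts return. Hence
$$W(a,z)=\frac23R(a,c)+\sum_bR(a,b)\,m(b)\sum_{j\ge0}\nu_{h(x,y)}(j)\,(1-|W(b)|)^j\,W(b,z). \tag{5}$$

Equation (5) has at most one solution among nonnegative kernels with row sums at most one. Indeed, in the norm $\|W\|=\sup_a\sum_z|W(a,z)|$, the row $(1-|W(b)|)^jW(b,\cdot)$ is a $(j+1)$-Lipschitz function of $W$. By (2), the right side of (5) has Lipschitz constant at most
$$s\sum_{j\ge0}(j+1)(7/8)^j=64s\le1/2.$$

We claim that the solution is
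$$W^*(a,z)=\frac s3\,Q(x,z)\,I\{\mu_z\ge u\}.$$
Since $|W^*(b)|=sp(b)/3$, the right side of (5) at $W^*$ equals
$$\frac23R(a,c)+\frac s3\sum_bR(a,b)\,g(a,b)\,Q(y,z)\,I\{\mu_z\ge v\}.$$
If $\mu_z<u$, this vanishes because $R(a,b)>0$ requires $v\ge u$. If $Q(x,z)=0$, it vanishes by B3. In the remaining case, $\kappa_z(\mu_z)=1/2$ shows that it equals
$$\frac{Q(x,z)}3\Big[\alpha(a,c)+s\sum_y\frac{Q(x,y)Q(y,z)}{Q(x,z)}\sum_{u\le v\le\mu_z}\kappa_y(v)\alpha(a,b)g(a,b)\Big].$$
By (4) the bracket is $s$. Therefore $W=W^*$.

A trial starts from a node with $u=\mu_x$. Its randomness is independent of the earlier trials and of the walks of earlier nodes. It thus moves to $z\ne x$ with probability $(s/3)Q(x,z)I\{\mu_z\ge\mu_x\}$, as asserted. ■

We remark that the algorithm never finds out which of its opened nodes form the chain $\{X_t\}$. For optimization it is enough that they are among the solutions it has seen.

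### B. Sample cost and convergence

The best solution seen can be extracted by the knock-out method of [11].

***Lemma 2.3:*** From a list of $B$ solutions, one with the largest mean can be selected with probability at least $15/16$ using $O(\sigma^2B)$ samples.

*Proof:* Run a knock-out tournament. In round $i$, value each contestant by the median of $O(i)$ fresh readings, so that its value is wrong with probability at most $2^{-i-5}$. Fix one best contestant in that round. Except with probability $2^{-i-4}$, its match is valued correctly and a best contestant advances. The errors sum to at most $1/16$, and the number of readings is $\sum_iO(iB2^{-i})=O(B)$. ■

***Theorem 2.2:*** Assume B1 or B2.

(a) Given $T$, there is an algorithm that uses $O(\sigma^2T\psi(T))$ samples and returns an optimal solution of every $T$-easy problem with probability at least $7/8$.

(b) There is an algorithm, not given $T$, that maintains an elitist and a value with the following property. On every $T$-easy problem, with probability one, they are an optimal solution and the optimal value from some time on. The expected number of samples drawn until that time is $O(\sigma^2T\psi(T))$.

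*Proof:* (a) Suppose first that B3 holds and that the noiseless algorithm succeeds within $T$ steps with probability at least a constant $p_0>0$. We show that $O(\sigma^2\Lambda HT)$ samples suffice.

Let $t=\lceil6T/s\rceil$. A binomial variable with parameters $(t,s/3)$ is at least $T$ with probability at least $1/2$. By Theorem 2.1, $X_t$ is then optimal with probability at least $p_0/2$.

Obtain $\mu_{x_0}$ as a median of $O(1)$ readings, with error probability at most $p_0/8$. Apply Markov's inequality first to the number of calls in $t$ trials, and then to the samples used by a fixed number of calls. It shows that budgets of $O(\Lambda HT)$ calls and $O(\sigma^2\Lambda HT)$ samples cover the first $t$ trials, except with probability $p_0/8$. Stop the run when either budget is exhausted.

The $O(\Lambda HT)$ solutions seen include an optimum with probability at least $p_0/4$. A constant number of independent runs raises this to $15/16$, and Lemma 2.3 then gives success probability $7/8$.

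Under B2, assumption B3 holds with $h\equiv1$ and $H=1$, and we are done.

Under B1, if $q$ has bounded support or $T$ is bounded, replace each evaluation by a median of $O(\ln T)$ readings. Otherwise $L=L(T)$ may be assumed larger than $d_0+3$. Put $\rho=q(L+1)/q(L)$ and
$$\tilde q(d)=q(d)\quad(d\le L),\qquad \tilde q(d)=q(L)\rho^{d-L}\quad(d>L).$$
The ratios $q(d+1)/q(d)$ are nonincreasing. Hence $\tilde q\ge q$, and $\tilde q(d+1)\ge\rho\tilde q(d)$ for all $d$.

By (1) and $q(L)\le1/(4T)$, the total mass of $\tilde q$ is $1+O(1/T)$, and its normalization $q'$ has mean $O(1)$. Every sequence of $T$ mutation lengths is at least $(1+O(1/T))^{-T}=\Omega(1)$ times as likely under $q'$ as under $q$. So the noiseless algorithm with $q'$ succeeds within $T$ steps with constant probability.

Now count the elementary moves. On $A\times\{0,1,\dots\}$, give $(x,i)$ the rewards of $x$ and use the kernel
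$$Q'\big((x,i),(y,i+d)\big)=q'(d)M^d(x,y).$$
For a move of length $d$ take $h=1+\lceil d\ln(1/\rho)/\ln(3/2)\rceil$, so that $\gamma\le\rho^d$. For endpoints $(x,i)$ and $(z,i+d)$, the first sum in B3 is at most
$$M^d(x,z)\sum_{j=0}^dq'(j)\rho^jq'(d-j)\le M^d(x,z)\,q'(d).$$
Thus $Q'$ satisfies B3 with $\Lambda=1$ and $H=O(1+\ln(1/\rho))$.

It remains to bound $\rho$. The minimality of $L$ and (1) give $q(L-1)\ge(1-\rho_0)/(4T)$, so $\phi(L-1)=O(\ln T)$. By convexity, $\phi\ge0$ and the growth condition in B1,
$$\ln\frac1\rho=\phi(L+1)-\phi(L)\le\frac{\phi(2L-2)}{L-2}=O\Big(\frac{\ln T}L\Big).$$
Since $L=O(\ln T)$, we conclude that $H=O(\psi(T))$.

(b) Start with the elitist $x_0$. In stage $k=1,2,\dots$, run (a) with the parameter $2^k$. Value its output and the current elitist by medians of $O(k)$ fresh readings, so that both values are correct except with probability $16^{-k}$. Keep the better solution and its value.

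Let $k_0=\lceil\log_2T\rceil$. Let $e_k$ be the probability that the elitist or its value is not optimal after stage $k$. For $k>k_0$ we have $e_k\le e_{k-1}/8+16^{-k}$, and hence $e_k\le2\cdot8^{k_0-k}$. The Borel–Cantelli lemma gives convergence with probability one.

Because $L$ is nondecreasing and $L(2T)\le L(T)+O(1)$, stage $k$ uses
$$O\big(2^{k-k_0}(1+|k-k_0|)\,\sigma^2T\psi(T)\big)$$
samples. A stage $k>k_0$ precedes the convergence time with probability at most $\sum_{j\ge k-1}e_j=O(8^{k_0-k})$. Summing over $k$ proves the bound. ■

If $Q$ has positive entries, as standard and fast mutation do, every $\Psi$ is $T$-easy for some $T$. Part (b) then gives convergence on all problems in our model.

### C. Lower bounds

The next theorem applies to arbitrary algorithms. They may sample anywhere and need not imitate EC.

***Theorem 2.3:*** On bit strings, let the mutation be standard bit mutation, fast mutation, or any operator satisfying B1 in which $M$ is a one-bit flip. There is $c>0$ such that the following holds for all large $T$. For some $n=\Theta(T)$ there is a distribution over $T$-easy problems on $\{0,1\}^n$, with Gaussian noise of variance $\sigma^2$, on which every algorithm using at most $c\sigma^2T\psi(T)$ samples returns an optimum with probability less than $1/2$.

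*Proof:* In both constructions below, $x_0$ is the zero string. The objective is a base function $f_0$ plus a bonus of at most $2$ on the random set $\mathcal O$ of optimal solutions.

*Step 1: removing the bonus.* Fix an algorithm using at most $N$ samples, and run it on $f_0$. Suppose that $\mathcal G$ is a $\sigma$-field containing its transcript. Suppose also that, on an event in $\mathcal G$ of probability at least $0.9$, we have $\Pr\{x\in\mathcal O\mid\mathcal G\}\le\epsilon$ for every $x$. We claim that on the actual objective
$$\Pr\{\text{success}\}\le0.2+\epsilon\,(1+100N/\sigma^2). \tag{6}$$

Let $\mathcal E$ be the event that at most $\sigma^2/100$ samples are taken in $\mathcal O$ and the output is outside $\mathcal O$. On $f_0$, Markov's inequality gives $\Pr\{\mathcal E^c\}\le0.1+\epsilon(1+100N/\sigma^2)$.

For a fixed problem, halt the run just before it would exceed $\sigma^2/100$ samples in $\mathcal O$. The halted run determines $\mathcal E$. Its laws with and without the bonus have Kullback–Leibler divergence at most $(\sigma^2/100)\cdot4/(2\sigma^2)=1/50$. By Pinsker's inequality, the two probabilities of $\mathcal E$ differ by at most $0.1$. This proves (6).

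*Step 2: fast mutation.* Let $f_0$ be $1$ at $x_0$ and $0$ elsewhere. Put a bonus of $2$ on a uniformly chosen neighbor of $x_0$. Each noiseless step finds this neighbor with probability $\Omega(1/n)$, so the problem is $T$-easy for a suitable even $n=\Theta(T)$. With $\epsilon=1/n$, (6) gives the bound $\Omega(\sigma^2T)$. The same construction works for one-bit mutation.

*Step 3: a maze for B1.* Let $n=6\lceil T/6\rceil$, $L=L(T)$ and $k=\lfloor\eta T/L\rfloor$, where $\eta>0$ is a small constant. Split the bits into six equal blocks, grouped in three pairs. For $j=1,2,3$, let $\ell_j(x)\in\mathbb Z^2$ record the numbers of ones in the two blocks of pair $j$.

Draw independent fair bits $\omega_{j,i}$ for $j\le3$ and $i\le k$. Let $\Gamma_j$ be the increasing lattice path from the origin made of $k$ segments of length $L$. Its $i$th segment is horizontal if $\omega_{j,i}=0$ and vertical otherwise. It ends at $(L(k-D_j),LD_j)$, where $D_j=\sum_i\omega_{j,i}$. The *tracks* of pair $j$ are the translates $\Gamma_j+(mL,-mL)$ for $m\in\mathbb Z$. Define
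$$f_0(x)=\sum_{j=1}^3I\{\ell_j(x)\text{ lies on a track of pair }j\}.$$
Add a bonus of $1$ when each $\ell_j(x)$ is the endpoint of $\Gamma_j$. Any given string is optimal for at most one value of $(D_1,D_2,D_3)$.

Different tracks are at $\ell^1$-distance at least $L$. Indeed, the difference of two points of $\Gamma_j$ has both coordinates nonnegative or both nonpositive. Adding $(mL,-mL)$ with $m\ne0$ makes one coordinate at least $L$ in absolute value.

Modify the noiseless algorithm so that it rejects mutations with $d\ge L$. It starts with value $3$ and cannot change tracks, so each $\ell_j(x)$ stays on $\Gamma_j$. The number of ones $|x|$ is therefore at most $3kL\le3\eta n$, and it equals $3kL$ exactly at an optimum.

Before an optimum is reached, there is a block in which flipping any single zero is accepted. The expected number of moves that hit a one of $x$ is at most $3\eta\bar d$, where $\bar d$ is the mean of $q$. For small $\eta$, the drift of $|x|$ is thus at least
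$$q(1)(1/6-\eta)-3\eta\bar d\ \ge\ q(1)/12.$$
By optional stopping, the expected optimization time is at most $36\eta T/q(1)$, which is at most $T/4$ for small $\eta$. So the modified algorithm fails within $T$ steps with probability at most $1/4$. By the definition of $L$, the modification matters during these steps with probability at most $1/4$. Hence every problem in the family is $T$-easy.

*Step 4: the endpoints remain hidden.* Each indicator in $f_0(x)$ depends on at most one hidden bit, whose index is determined by $x$. To see this, consider a point $(l,l')$.

- If $l+l'>kL$, or if neither coordinate is a multiple of $L$, it is on no track.
- Otherwise, if both coordinates are multiples of $L$, it is always on a track.
- In the remaining case, membership is decided by $\omega_{j,i}$ with $i=\lceil(l+l')/L\rceil$.

Represent a sample of $f_0(x)$ as the sum of three observations, one for each indicator, with independent Gaussian noises of variance $\sigma^2/3$. Let $\mathcal G$ contain all these observations and the internal randomness of the algorithm. The likelihood factorizes over the hidden bits, so they are independent given $\mathcal G$.

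Let $\lambda_{j,i}$ be the posterior log-odds in favor of the actual value of $\omega_{j,i}$. An observation that depends on this bit increases $\lambda_{j,i}$ by $3/(2\sigma^2)$ in conditional expectation. Thus $E\sum\lambda_{j,i}\le9N/(2\sigma^2)$. Also $E[e^{-\lambda_{j,i}}]=1$, so the negative part of $\lambda_{j,i}$ has mean at most $1$. It follows that
$$E\sum_{j,i}|\lambda_{j,i}|\le\frac{9N}{2\sigma^2}+6k.$$

Suppose that $N\le\sigma^2k\ln k/225$. With probability at least $0.9$, the $\mathcal G$-measurable sum $\sum|\lambda_{j,i}|$ is at most $\frac15k\ln k+60k$. On that event, Jensen's inequality gives, for each $j$,
$$\mathrm{Var}(D_j\mid\mathcal G)\ge\frac14\sum_ie^{-|\lambda_{j,i}|}\ge\frac{e^{-60}}4\,k^{4/5}.$$

A sum of independent Bernoulli variables with total variance $U$ has characteristic function bounded in modulus by $e^{-U(1-\cos t)}$. By Fourier inversion, its point probabilities are $O(U^{-1/2})$. The three sums are conditionally independent, so (6) applies with $\epsilon=O(k^{-6/5})$. The success probability is at most $0.2+O(k^{-1/5}\ln k)$, which is below $1/2$ for large $T$.

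Finally, $L=O(\ln T)$ gives $k\ln k=\Theta(T\ln T/L)=\Theta(T\psi(T))$. ■

Theorems 2.2 and 2.3 together establish the table in Section I.

### D. Populations and recombination

We now consider a steady-state elitist version of the model in [16]. Mating, recombination and mutation produce one offspring $y$ from the population $S$. If $\mu_y$ is below a threshold $u(S)$, for example the worst value in $S$, the population is unchanged. Otherwise $y$ *survives*, and selection forms the next population. The operators and the threshold may depend arbitrarily on the solutions involved and their values, but not on time.

***Theorem 2.4:*** Let $2\le K\le T$ be given. Suppose that, with probability at least $1/2$, the noiseless EC obtains an optimum in its population within $T$ steps and with at most $K$ survivors, counting the initial members. Then $O(\sigma^2(T+K\ln K))$ samples suffice to find an optimum with probability at least $7/8$. For large $T$, this order cannot be improved over the class of such ECs and problems.

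*Proof:* Value the initial members by medians of $O(\ln T)$ readings, with total error probability at most $0.05$. Put $h=\lceil\log_3(400T)\rceil$. For each offspring $y$ draw a claim $v$. If $v\ge u(S)$, advance a walk for $(y,v)$ until it reaches $0$ or $h$. If it reaches $h$, treat $y$ as a survivor of value $v$. Stop after $6T$ offspring or $K$ survivors.

Some false claim is admitted with probability at most $6T\cdot3^{1-h}<0.05$. An offspring that ought to survive is admitted with its true value with a probability $p_1\ge1/3$ that depends only on $h$. Apart from these errors, the run is the noiseless EC with each step performed with probability $p_1$. This slowed chain reaches an optimum within the stated limits with probability at least $1/4$.

A false claim costs at most $2$ verdicts in expectation, and a true claim at most $2h$. A tested true claim is admitted with probability at least $2/3$, so at most $3K/2$ true claims are tested in expectation. Since $K\ln(T/K)\le T$, the expected number of samples is
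$$O(\sigma^2(T+K\ln T))=O(\sigma^2(T+K\ln K)).$$
Truncating at twenty times this bound leaves success probability at least $0.1$. A constant number of repetitions and Lemma 2.3 give the upper bound.

For the lower bound, use the (1+1) algorithm with one-bit mutation. Step 2 of the preceding proof requires $\Omega(\sigma^2T)$ samples and has only two survivors. For large $K$, Theorem 2.3 with $K-1$ in place of $T$ requires $\Omega(\sigma^2K\ln K)$ samples. ■

In particular, whatever the operators, the logarithm disappears when only a fraction $O(1/\ln T)$ of the offspring survive.

## III. CONCLUDING REMARKS

The upper bounds use samples only through independent readings that are correct with probability at least $15/16$. They therefore hold for any noise model that provides such readings, with the cost of one reading in place of $\sigma^2$. The lower bounds are worst-case statements, and particular objectives can be cheaper.

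Two questions remain open. Our claims rely on a known grid of objective values, and we do not know whether Theorem 2.1 has an analogue when the means are only assumed to be separated. We also do not know whether long mutations can reduce the term $K\ln K$ in Theorem 2.4 in the presence of recombination.
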